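# Estimating weighted sums in Winnow from version spaces: optimal bounds, with applications to DNF and multiple-instance learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Winnow learns a disjunction of $K$ out of $N$ inputs with few mistakes, but its weighted sums are hard to compute when $N$ is exponential. The Markov chains proposed for estimating them are not known to mix rapidly. We show that with a large learning rate, the weighted sum is a short nonnegative combination of sizes of version spaces. Hence whenever these sizes can be approximated, Winnow can be run with $\exp(O(\sqrt{\ln N\ln K}))$ mistakes and as many approximations per trial. We prove that no learner with the same access to its inputs does better. If the sizes are known exactly, the optimal bound drops to $\exp(\Theta(\sqrt{\ln N}))$ for all $2\le K\le\exp(\sqrt{\ln N})$. As applications, we learn unions of halfspaces in $\mathbb R^d$ on-line from arbitrary multiple-instance bags in time $2^{\tilde O(\sqrt d)}$ when the margin is inverse polynomial. For every $\epsilon>0$, we also learn DNF formulas with polynomially many mistakes, polynomial space, and $2^{\epsilon n}$ time per trial up to a polynomial factor.

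**Keywords** Winnow · DNF · Multiple-instance learning · Markov chain Monte Carlo

## 1 Introduction

Tao and Scott (2008), building on Chawla et al. (2004), studied how Markov chain Monte Carlo (MCMC) can be used to run Littlestone's (1988) Winnow algorithm on exponentially many inputs. Their samplers performed well in DNF learning, and they proposed the same approach for high-dimensional multiple-instance learning. However, their chains have no known polynomial mixing bound, so the method has no guaranteed advantage over enumerating the inputs.

Winnow's weights are products of many soft constraints. Counting algorithms are more often available for *hard* constraints. For example, the halfspaces consistent with a labeled sample form a convex body, whose volume MCMC can estimate in polynomial time. We ask what this weaker ability is worth to a learner, and we determine the answer up to a constant in the exponent.

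Our algorithm makes the learning rate large. Promotions then become rare, and expanding their product reduces the weighted sum to a few hard-constraint counts. For every $k\ge1$, this gives $O(KkN^{1/(k+1)})$ mistakes using $(eK)^k$ approximate counts per trial. Balancing the two yields $\exp(O(\sqrt{\ln N\ln K}))$. We prove a matching lower bound for all learners, even those that can also sample from version spaces. We then show that exact counts remove $K$ from the exponent, and that this bound is also optimal.

For halfspaces, we obtain a version of Winnow in which every Markov chain provably mixes rapidly. It achieves the exponent of the recent PAC algorithm of Patel and Vempala (2026) against an on-line adversary, and it allows the examples to be arbitrary bags. For DNF, we keep a mistake bound linear in $n$ and polynomial in $K$, while reducing the time per trial from $2^n$ to $2^{\epsilon n}$.

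We do not obtain a polynomial-time DNF learner or improve the best total running time for DNF. Our lower bounds concern learners that reach their inputs through counting and sampling, so particular input classes may admit faster algorithms.

Section 2 gives definitions and reviews earlier work. Section 3 presents our estimator and its lower bound, and Sect. 4 applies it to halfspaces and terms. Section 5 treats exact counts, and Sect. 6 concludes.

## 2 Related work

### 2.1 Learning unions

Let $H$ be a set of *features* $h:X\to\{0,1\}$ with a probability measure $\pi$. Distinct features may compute the same function. An example is a *bag* $B\subseteq X$ of at most $r$ points, and we write $c_h(B)=\sum_{x\in B}h(x)$. Ordinary examples correspond to $r=1$.

A sequence of labeled bags is *$(K,N)$-consistent* if there are sets $G_1,\dots,G_K\subseteq H$, each of measure at least $1/N$, such that:

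1. $c_h(B)=0$ for every negative bag $B$ and every $h\in G_1\cup\dots\cup G_K$;
2. each positive bag $B$ can be assigned a *class* $i$ for which $c_h(B)\ge1$ for all $h\in G_i$.

We call $(H,\pi)$ *atomic* if every feature has measure at least $1/N$. Then any disjunction of $K$ features produces consistent sequences.

*Example 2.1* (DNF) The features are conjunctions of literals over $n$ Boolean variables, $r=1$, and the target is a $K$-term DNF formula.

*Example 2.2* (Multiple-instance halfspaces) Points lie in the unit ball of $\mathbb R^d$, and the target consists of unit vectors $z_1,\dots,z_K$. A sequence has *margin* $\rho\le 1$ if every positive bag contains a point $x$ with $z_i\cdot x\ge\rho$ for some $i$, and every point $x$ of every negative bag has $z_i\cdot x\le-\rho$ for all $i$. With $r=1$ this is a union of halfspaces. With $K=1$ it is the multiple-instance model of Dietterich et al. (1997) for a halfspace.

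Polynomial-size DNF is learnable in time $2^{\tilde O(\sqrt n)}$ (Bshouty 1996), and in fact $2^{\tilde O(n^{1/3})}$ (Klivans and Servedio 2004). The mistake bounds of both algorithms are superpolynomial.

Alman et al. (2026) PAC learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt d)}$, with no margin assumption. The work closest to ours is that of Patel and Vempala (2026), who PAC learn intersections of $K$ halfspaces in time $\exp(O(\sqrt{d\ln(1/\rho)\ln K}))$ up to polynomial factors. They boost a weak learner that samples a halfspace consistent with many examples of one label and few of the other. We use the same unbalanced version spaces and the same balancing of parameters.

For bags whose points may be dependent, Sabato and Tishby (2012) give a reduction to a noise-tolerant single-instance learner. Goel and Klivans (2019) give algorithms under margin assumptions, with running time exponential in a power of $1/\rho$.

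### 2.2 Winnow with many inputs

We use Littlestone's elimination version of Winnow. It predicts 1 when the total weight of the features satisfied by the example reaches a threshold $\theta$. After a false negative it multiplies their weights by $\alpha$ (a *promotion*). After a false positive it sets their weights to zero. Littlestone's analysis allows any $\alpha>1$, and a large $\alpha$ trades false negatives for false positives. Helmbold et al. (2000) study such trades in general. We use the trade to save computation.

Maass and Warmuth (1998) simulate Winnow on exponentially many boxes in constant dimension by grouping features of equal weight. For conjunctions, Khardon et al. (2005) show that exact simulation is #P-hard. With $\alpha=2$ and promotions only, the sum over conjunctions counts the independent sets of a bipartite graph, for which Liu and Yin (2026) give a subexponential approximation scheme. This correspondence is lost once there are false positives.

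### 2.3 Markov chain Monte Carlo and version spaces

For finite $S,Q\subseteq X$, the *version space* of $(S,Q)$ is the set of features equal to 1 on $S$ and 0 on $Q$. Let $V(S,Q)$ be its measure. Given $S$, $Q$ and $\tau>0$, an *approximate counter* returns $\hat V$ with

$$V(S,Q)/2-\tau\le\hat V\le V(S,Q).\tag{1}$$

An *exact counter* returns $V(S,Q)$. Our question about these oracles is analogous to the one that Hazan and Koren (2016) answer for optimization oracles.

We need the following result, which includes a preliminary rounding step by the ellipsoid method (Grötschel et al. 1988).

**Theorem 1** (Dyer et al. 1991) *Suppose a convex body in $\mathbb R^d$ is given by a membership oracle, a ball of radius $s$ inside it, and a ball of radius $R$ containing it. With probability $1-\delta$, its volume can be approximated within a factor $1\pm\epsilon$ in time polynomial in $d$, $1/\epsilon$, $\ln(R/s)$, $\ln(1/\delta)$ and the encoding length of the balls.*

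## 3 Estimating weighted sums from version spaces

### 3.1 The annealing solution

Chawla et al. write the weighted sum as a telescoping product over learning rates between 1 and $\alpha$. They estimate each ratio with a chain whose stationary distribution is proportional to Winnow's weights. Tao and Scott stop this computation once the side of the threshold is determined. Both methods need samples from Winnow's own distribution. Our solution does not.

### 3.2 Our solution

Fix an integer $k\ge0$ and a number $\lambda$ with

$$\lambda^{k+1}\ge3N,\qquad\text{and let }\theta=1/\lambda.\tag{2}$$

Let $B_1,\dots,B_u$ be the false negatives so far, and let $Q$ be the union of the false positives. Define

$$w(h)=\mathbf 1[h=0\text{ on }Q]\sum_{\substack{I\subseteq\{1,\dots,u\}\\|I|\le k}}\lambda^{|I|}\prod_{i\in I}c_h(B_i),\qquad W(B)=\int w(h)\,c_h(B)\,d\pi(h).$$

Expanding each $c_h$ gives

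$$W(B)=\sum_{|I|\le k}\lambda^{|I|}\sum_{x\in B}\ \sum_{(x_i)\in\prod_{i\in I}B_i}V\big(\{x\}\cup\{x_i:i\in I\},\,Q\big).\tag{3}$$

All terms are nonnegative, so relative errors in the counts are not amplified. Table 1 gives the resulting algorithm.

**Table 1** Winnow with version space counts

1. Start with $u=0$ and $Q=\emptyset$.
2. Given a bag $B$, compute $\hat W$ by replacing each $V$ in (3) with the counter's answer.
3. Predict 1 if $\hat W\ge\theta$, and 0 otherwise.
4. After a false negative, increase $u$ by one and set $B_u=B$.
5. After a false positive, add the points of $B$ to $Q$.
6. Return to Line 2.

Call an estimate *valid* if $(W(B)-\theta)/2\le\hat W\le W(B)$. With a valid estimate, predicting 1 implies $W(B)\ge\theta$, and predicting 0 implies $W(B)<3\theta$.

**Lemma 2** *On a $(K,N)$-consistent sequence, as long as all estimates are valid, there are at most $Kk$ false negatives and at most $r\lambda(1+3Kk)$ false positives.*

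*If $r=1$ and $(H,\pi)$ is atomic, then every feature that vanishes on $Q$ is satisfied by at most $k$ of the false negatives. In that case $W$ is exactly the weighted sum of Winnow with $\alpha=1+\lambda$ and initial weights $\pi$, after the same updates.*

*Proof* Features in $G_i$ always vanish on $Q$. After $k$ false negatives of class $i$, each of them has $w(h)\ge\lambda^k$. Every later bag of class $i$ then has $W(B)\ge\lambda^k/N\ge3\theta$ and is predicted correctly. So there are at most $Kk$ false negatives.

The total weight $\int w\,d\pi$ is initially 1. A false negative on $B$ increases $w(h)$ by at most $\lambda c_h(B)w(h)$, so it increases the total by at most $\lambda W(B)<3$. A false positive on $B$ decreases the total by

$$\int w(h)\,\mathbf 1[c_h(B)\ge1]\,d\pi(h)\ \ge\ \frac{W(B)}r\ \ge\ \frac1{r\lambda}.$$

The total is never negative, which gives the second bound.

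In the atomic case, suppose a surviving feature has been satisfied by $k$ false negatives. It alone contributes at least $\lambda^k/N\ge3\theta$ to the sum of any example that satisfies it, so no such example can be another false negative. Thus the restriction $|I|\le k$ removes no nonzero term. A surviving feature satisfied by $c$ false negatives therefore has $w(h)=(1+\lambda)^c$. □

**Theorem 3** *For every $k\ge0$ and $\lambda=\lceil(3N)^{1/(k+1)}\rceil$, the algorithm of Table 1 makes at most*

$$Kk+r\lambda(1+3Kk)$$

*mistakes on any $(K,N)$-consistent sequence. In each trial it makes at most $D=r(eKr)^k$ calls to an approximate counter, with $\tau=1/(2D\lambda^{k+1})$.*

*Proof* Suppose all earlier estimates were valid. Then $u\le Kk$ by Lemma 2, so the number of terms in (3) is at most

$$r^{k+1}\sum_{j\le k}\binom{Kk}{j}\le D.$$

Each coefficient is at most $\lambda^k$. By (1),

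$$W(B)\ge\hat W\ge W(B)/2-D\lambda^k\tau=(W(B)-\theta)/2.$$

By induction all estimates are valid, and Lemma 2 gives the mistake bound. □

To balance mistakes against calls, take

$$\Gamma=\sqrt{\ln(3N)\ln(eKr)},\qquad k=\lceil\Gamma/\ln(eKr)\rceil.\tag{4}$$

Then $\lambda\le2e^\Gamma$ and $D\le eKr^2e^\Gamma$.

### 3.3 A matching lower bound

Let $r=1$, and consider any randomized learner that knows $K$ and $N$ but sees $(H,\pi)$ only through oracle calls. Besides the approximate counter, we give it a *sampler*. Given $(S,Q)$, the sampler returns the entire truth table of a $\pi$-random member of the version space, or reports that there is none. Calls may involve points that have not yet been presented.

**Theorem 4** *Let $K\ge2$, $k,m\ge1$, and let $N\ge K+K^{k+1}(m+1)^k$ be an integer. Suppose a learner makes at most $K^k/4$ calls in $m$ trials. Then there are $N$ features with the uniform measure, an approximate counter, and a $(K,N)$-consistent sequence of length $m$ on which the learner makes at least $m/2$ mistakes with probability at least $1/4$. The counter has relative error at most $K^{-k}$.*

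*Proof* Present the points of $X=\{1,\dots,m\}$ in order, with independent uniform labels. Assign each positive point independently to a uniformly random one of $K$ classes. The $K$ *targets* are the indicators of the classes.

The other features are *decoys*. There are $L=K^{k+1}$ copies of the indicator of each set of at most $k$ points, and enough further copies of the zero function to bring the total to $N$.

A call with $S\cap Q\ne\emptyset$ has an empty version space, so assume $S\cap Q=\emptyset$. If $|S|\le k$, the version space contains at least $L$ decoys and at most $K$ targets. The counter then returns the measure of the decoys alone, with relative error at most $K/L=K^{-k}$. If $|S|>k$, it answers exactly.

Compare this with an ideal game in which both oracles ignore the targets. There the oracles carry no information about unrevealed labels. The number of mistakes is thus binomial with parameters $m$ and $1/2$, and it is at least $m/2$ with probability at least $1/2$.

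Couple the games until their answers first differ. There are two kinds of call:

- If $|S|\le k$, the answers differ only if the sampler draws a target. This has probability at most $K^{-k}$.
- If $|S|>k$, they differ only if $S$ lies within one class. Given the labels, the calls of the ideal game are independent of the classes. So this has probability at most $K\cdot K^{-(k+1)}=K^{-k}$.

The games therefore differ with probability at most $1/4$. Averaging over the labels and classes gives a fixed instance with the stated property. □

Say that a learner has *cost* $C$ if it makes at most $C$ calls per trial and, on every $(K,N)$-consistent sequence of length at most $N$, makes at most $C$ mistakes with probability greater than $3/4$.

**Corollary 5** *There is a constant $c_0$ such that, for $K\ge2$ and $N\ge K^{c_0}$, the least cost achievable for all feature spaces with an approximate counter is*

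$$\exp\big(\Theta(\sqrt{\ln N\ln K})\big).$$

*This holds with or without a sampler.*

*Proof* The upper bound follows from Theorem 3 and (4).

For the lower bound, suppose an integer cost $C\ge1$ is achievable. Put $m=2C+1$ and $k=\lceil\log_K(4Cm)\rceil$. Theorem 4 gives a contradiction unless $N<K+K^{k+1}(m+1)^k$. Hence

$$\ln N=O(k\ln(KC))=O\big(\ln K+\ln^2C/\ln K\big).$$

For large enough $c_0$, this implies $\ln^2C=\Omega(\ln N\ln K)$. □

## 4 Counting version spaces

To obtain concrete learners from Theorem 3, we must supply the counter in Line 2 of Table 1.

### 4.1 A counter for halfspaces

**Theorem 6** *In the setting of Example 2.2, there is a randomized on-line learner that, with probability $1-\delta$, makes at most*

$$\mathrm{poly}(K,r)\cdot\exp\Big(O\big(\sqrt{d\ln(4/\rho)\ln(eKr)}\big)\Big)$$

*mistakes on any sequence of rational examples with margin $\rho$. Its time in trial $t$ is polynomial in this bound, $d$, the bit length of a point, and $\ln(t/\delta)$.*

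*Proof* Take the features $h_z(x)=\mathbf 1[z\cdot x>0]$, with $z$ uniform in the unit ball. Let $G_i$ be the ball of radius $\rho/4$ around $z_i/2$. For $z\in G_i$ and any point $x$, we have $|z\cdot x-z_i\cdot x/2|\le\rho/4$. So the sequence is $(K,N)$-consistent with $N=(4/\rho)^d$.

Each version space is the intersection of the unit ball with explicit halfspaces. Finding its largest inscribed ball is a convex program. In time polynomial in the input length and $\ln(1/\tau)$, the ellipsoid method either finds an inscribed ball of radius at least $\tau/(2d)$ or certifies that the inradius is at most $\tau/d$.

In the first case, Theorem 1 and a rescaling of its output give (1). In the second case we return 0. Indeed, the volume of a convex body is at most its inradius times its surface area. Its surface area is at most that of the unit ball containing it, which is $d$ times the ball's volume. Thus $V(S,Q)\le\tau$.

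Give each call in trial $t$ failure probability $\delta/(2Dt^2)$. With probability $1-\delta$ all calls satisfy (1). Now apply Theorem 3 with the choice (4). □

When $K$, $r$ and $1/\rho$ are polynomial in $d$, both the mistake bound and the time per trial are $2^{\tilde O(\sqrt d)}$. No assumption is made on how the points of a bag are related. In particular, the theorem covers latent-variable classifiers $\mathrm{sign}(\max_{1\le j\le r}z\cdot\Phi(x,j))$ with a margin, by treating the vectors $\Phi(x,j)$ as a bag.

### 4.2 A counter for terms

For terms, a suitable choice of initial weights makes a Markov chain unnecessary.

**Theorem 7** *For every $0<\epsilon<1$ there is a $c=O(\epsilon^{-1}\ln(2/\epsilon))$ such that a deterministic algorithm learns $K$-term DNF formulas over $n$ variables with $O(n(eK)^c)$ mistakes. It uses $\mathrm{poly}(n,(eK)^c)$ space and $2^{\epsilon n}\,\mathrm{poly}(n,(eK)^c)$ time per trial.*

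*Proof* Describe a term by the set $A$ of literals that it *omits* among the $2n$ available. Let $F(x)$ be the set of literals falsified by $x$. Then $x$ satisfies the term if and only if $F(x)\subseteq A$. Under $\pi$, omit each literal independently with probability $p\le1/4$. This space is atomic with $N=p^{-2n}$.

Given $(S,Q)$, let $U=\bigcup_{x\in S}F(x)$. Let $A'$ contain each literal outside $U$ independently with probability $p$. Then

$$V(S,Q)=p^{|U|}\Pr[E],\qquad E=\{F(x)\not\subseteq U\cup A'\text{ for all }x\in Q\}.$$

Let $E'$ be the event $|A'|\le4pn$. Markov's inequality gives $\Pr[E']\ge1/2$. Both $E$ and $E'$ are decreasing events, and decreasing events are nonnegatively correlated under a product measure (Harris 1960). Hence

$$\hat V=p^{|U|}\Pr[E\cap E']$$

lies between $V(S,Q)/2$ and $V(S,Q)$. We compute it exactly by enumerating at most $2^{2nH_2(2p)}$ sets $A'$, where $H_2$ is the binary entropy function.

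Let $p\le1/4$ be the largest power of $1/2$ with $H_2(2p)\le\epsilon/4$, so that $\ln(1/p)=O(\ln(2/\epsilon))$. Put $k=\lfloor\epsilon n/(2\log_2(eK))\rfloor$. Each trial makes at most $(eK)^k\le2^{\epsilon n/2}$ calls, and each call enumerates at most $2^{\epsilon n/2}$ sets. Also,

$$\lambda\le4p^{-2n/(k+1)}\le4(eK)^{(4/\epsilon)\log_2(1/p)}.$$

Theorem 3 gives the mistake bound with $c=1+(4/\epsilon)\log_2(1/p)$. The algorithm stores only its mistakes, its position in the enumeration, and a running sum with polynomially many bits. □

By Lemma 2, the quantity estimated here is Winnow's weighted sum over *all* terms. Replacing Markov's inequality by Chernoff's shows that the relative error is at most $e^{-2pn/3}$.

## 5 Extension to exact counts

Tao and Scott found no loss in accuracy from approximating Winnow's sums. For version spaces, approximation has a provable computational price, because exact counts can be subtracted from one another. Throughout this section $r=1$ and $(H,\pi)$ is atomic.

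### 5.1 A faster estimator

We use the color-coding technique of Alon et al. (1995).

**Theorem 8** *Suppose $\lambda$ satisfies* (2) *and $\lambda\ge4k$. With an exact counter, the mistake bounds of Lemma 2 can be achieved with probability $1-\delta$ using $O((2e)^k\ln(2t/\delta))$ calls in trial $t$.*

*Proof* Let $x$ be the current example and $W$ its weighted sum, and suppose earlier estimates were valid. For each $1\le j\le k$, color the false negatives independently and uniformly with $j$ colors. Let $A_j$ be the measure of the features that equal 1 on $x$, vanish on $Q$, and are satisfied by a false negative of every color. By inclusion–exclusion,

$$A_j=\sum_{J\subseteq\{1,\dots,j\}}(-1)^{|J|}\,V(\{x\},\,Q\cup P_J),$$

where $P_J$ is the set of false negatives with colors in $J$. Let $A_0=V(\{x\},Q)$ and

$$Y=A_0+\sum_{j=1}^k\lambda^j\frac{j^j}{j!}A_j.$$

Computing $Y$ takes fewer than $2^{k+1}$ calls.

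Consider a surviving feature satisfied by $x$ and by $c$ false negatives. By Lemma 2, $c\le k$ and $w(h)=(1+\lambda)^c$. The probability that these $c$ examples receive all $j$ colors is at most $\binom cj j!/j^j$, with equality when $j=c$. So the expected coefficient of this feature in $Y$ lies between $\lambda^c$ and $(1+\lambda)^c$. Since $\lambda\ge4k$,

$$e^{-1/4}W\le\mathrm E[Y]\le W.$$

Since $j^j/j!\le e^k$ and only $j\le c$ contributes, we also have $0\le Y\le e^kW$.

By Chernoff's bound, the mean of $O(e^k\ln(2t/\delta))$ independent copies of $Y$ is within a factor $1\pm0.1$ of $\mathrm E[Y]$, except with probability $\delta/(2t^2)$. Dividing this mean by $1.1$ gives an estimate in $[W/2,W]$, which is valid. A union bound over the trials completes the proof. □

### 5.2 A matching lower bound

Exact counts would expose the targets in the proof of Theorem 4. To hide them, we perturb the measures of the decoys at random.

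**Theorem 9** *There is a constant $c_1$ with the following property. Let $T,m\ge2$ and $\ln N\ge c_1\ln T\ln(Tm)$. Suppose a learner makes at most $T$ calls to an exact counter in $m$ trials. Then there are an atomic feature space and a $(2,N)$-consistent sequence of length $m$ on which it makes at least $m/2$ mistakes with probability at least $1/4$.*

*Proof* Choose labels and two classes $a_1,a_2\subseteq X$ as in Theorem 4, and identify features with subsets of $X$. Put

$$j=\lceil\log_2(16T)\rceil,\qquad k=\lceil\log_2(2^jT+1)\rceil,\qquad\sigma=16\cdot4^{k^2}.$$

Let $\mathcal B$ be the family of nonempty sets of at most $k$ points, so $|\mathcal B|\le m^k$. Let $L=1+16\sigma|\mathcal B|$, and let $g\in\mathbb R^{\mathcal B}$ be a standard Gaussian vector.

Give each target measure $1/N$, and give each decoy $b\in\mathcal B$ measure $(L+\sigma g_b)/N$. Give the remaining measure to the empty set. For large enough $c_1$ we have $N\ge2L|\mathcal B|+3$. With probability at least $15/16$, all $|g_b|$ are at most $16|\mathcal B|$, and then this is an atomic probability space. For the analysis we define the counter by the same linear formula for every $g$.

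Regard a call $(S,Q)$ as the function $q(b)=\mathbf 1[S\subseteq b,\ Q\cap b=\emptyset]$, and put $q'(b)=q(b)-q(\emptyset)$. After a known affine change, its answer is

$$\langle q',g\rangle+\frac{q'(a_1)+q'(a_2)}{\sigma},\tag{5}$$

where the inner product is over $\mathcal B$. In the *ideal game* we omit the second term.

Call $(S,Q)$ *harmful* if $|S|>j$ and $S$ lies within a class. As in Theorem 4, the ideal game contains a harmful call with probability at most $T2^{-j}\le1/16$. It has at least $m/2$ mistakes with probability at least $1/2$.

Now fix the labels, the classes and the learner's coins, and stop both games just before the first harmful call. Apply Lemma 11 of the Appendix to $a_1$ and $a_2$. For any list of at most $T$ harmless calls, it gives a vector $v\in\mathbb R^{\mathcal B}$ such that

$$\|v\|_2\le2\cdot4^{k^2}/\sigma=1/8$$

and (5) equals $\langle q',g+v\rangle$ for every call in the list.

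Apply Gram–Schmidt orthogonalization to the vectors $q'$ as they are queried. If a vector lies in the span of its predecessors, the existence of $v$ shows that its answer is the same linear function of earlier answers in both games. Otherwise it yields a new unit vector $e_i$. Given the past, the corresponding combination of answers is Gaussian with variance 1. Its mean is 0 in the ideal game and $\langle e_i,v\rangle$ in the real game. This mean is determined by the calls made so far, whichever $v$ is chosen.

On every transcript the squares of these means sum to at most $1/64$. By the chain rule, the relative entropy between the stopped transcripts is at most $1/128$. By Pinsker's inequality, their variation distance is at most $1/16$.

Thus the real game has a valid feature space and at least $m/2$ mistakes with probability at least $1/2-3/16>1/4$. Averaging gives a fixed instance. □

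**Corollary 10** *For large $N$ and $2\le K\le\exp(\sqrt{\ln N})$, the least cost achievable for all atomic feature spaces with an exact counter is $\exp(\Theta(\sqrt{\ln N}))$.*

*Proof* For the upper bound, use Theorem 8 with $k=\lceil\sqrt{\ln N}\rceil$, $\delta=1/5$ and the least admissible integer $\lambda$. If an integer cost $C$ is achievable, Theorem 9 with $m=2C+1$ and $T=Cm$ gives $\ln N=O(\ln^2(2C))$. □

The instances of Theorem 4 are also atomic. So in this range, the exponents for exact and approximate counting differ by a factor of $\Theta(\sqrt{\ln K})$.

## 6 Conclusions and future work

We showed that Winnow's weighted sums can be estimated without sampling from its weights. With a large learning rate, counting version spaces suffices, and the resulting learners use those counts optimally up to a constant in the exponent. This gives an MCMC-based Winnow with proven subexponential running time for multiple-instance halfspaces. It also gives a DNF learner with polynomially many mistakes that is exponentially faster than enumeration.

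Three questions remain open. Can the dependence on the margin in Theorem 6 be removed for arbitrary real points? Which feature classes admit a similar estimator when labels are noisy, given that one mislabeled negative example can eliminate a target? Finally, our results do not determine when the chains of Chawla et al. mix rapidly at small learning rates.

## Appendix: Why can small sets imitate a large one?

The following lemma is used in Theorem 9. Its halving argument is the partial identification method of Wigderson and Yehudayoff (2016).

**Lemma 11** *Let $a$ be a finite set. Consider at most $T$ functions $q(b)=\mathbf 1[S\subseteq b,\ Q\cap b=\emptyset]$, each with $|S|\le j$ or $S\not\subseteq a$. Suppose $k\ge1$ and $2^k\ge2^jT+1$. Then there are reals $s_b$, indexed by the subsets $b\subseteq a$ with $|b|\le k$, such that*

$$\sum_bs_b=1,\qquad\sum_b|s_b|\le4^{k^2},\qquad\sum_bs_b\,q(b)=q(a)\ \text{ for each }q.$$

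*Proof* Functions with $S\not\subseteq a$ vanish on all subsets of $a$ and can be ignored. For the others,

$$q(b)=\sum_{J\subseteq S}(-1)^{|J|}\,\mathbf 1[b\cap(Q\cup J)=\emptyset].$$

Let $\mathcal R$ consist of $\emptyset$ and all the sets $(Q\cup J)\cap a$ that arise here, so $|\mathcal R|\le2^k$. It suffices to find $s_b$ with the stated norm bound and

$$\sum_bs_b\,\mathbf 1[b\cap R=\emptyset]=\mathbf 1[R=\emptyset]\qquad\text{for all }R\in\mathcal R.\tag{6}$$

Encode $R$ by the bits $y_x=\mathbf 1[x\notin R]$ for $x\in a$. Then (6) asks for a polynomial $\sum_bs_b\prod_{x\in b}y_x$ of degree at most $k$ that equals, on $\mathcal R$, the indicator of one point.

We prove the following claim by induction on $i\le k$. Suppose a conjunction $C$ of at most $k-i$ literals is satisfied by $R\in\mathcal R$ and by at most $2^i$ points of $\mathcal R$ in all. Then, on $\mathcal R$, the indicator of $R$ is a signed sum of at most $2^{i(i+1)/2}$ conjunctions, each with at most $k$ literals.

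For $i=0$, use $C$ itself. For $i\ge1$, let $I$ be the set of points that satisfy $C$. If some literal is true at $R$ and on at most half of $I$, append it to $C$ and apply the claim for $i-1$.

Otherwise, every other point $R'\in I$ satisfies a literal that is true on less than half of $I$: take a coordinate where $R'$ differs from $R$. So the claim for $i-1$ applies to each such $R'$. The indicator of $R$ is $C$ minus the indicators of these points. This uses at most

$$1+(2^i-1)\,2^{i(i-1)/2}\le2^{i(i+1)/2}$$

conjunctions, proving the claim.

Apply the claim with $i=k$ and the empty conjunction. Each resulting conjunction expands into at most $2^k$ monomials with coefficients $\pm1$. Hence $\sum_b|s_b|\le2^{k(k+3)/2}\le4^{k^2}$. □
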